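# The EM Test for the Number of Components Is Inconsistent in Normal Mixture Models with Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the EM test of an $M_0$-component normal mixture panel regression eventually rejects when the data have more components. It does when $M_0=1$. For every $M_0\ge3$ and every panel length $T\ge2$, however, we construct an open set of $(M_0+1)$-component models under which the test statistic is exactly zero with probability tending to one, whatever the number of EM iterations. For $T=2$, the test of $M_0=2$ fails in the same way against four components. Power can also fall below the nominal level under contiguous alternatives. The failure is possible because panel data remove the linear dependence between derivatives of the normal density. Without regressors, the same test applied to the first period alone detects these fixed alternatives with probability tending to one. We give a modification that keeps the asymptotic null distribution and makes sequential testing consistent.

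## 1 Introduction

A finite mixture describes a population made up of a few unobserved types. In a panel, a unit keeps its type over time, so repeated observations should help to determine how many types there are. This number is often chosen by testing $M_0$ against $M_0+1$ components for $M_0=1,2,\ldots$ until the first nonrejection. Such a procedure needs each test to detect every false null hypothesis in large samples.

The EM test is a leading method for this problem. It fits the null model, divides one component in two in a prespecified proportion, re-estimates the model, and takes a few EM steps. Hao and Kasahara (2022) develop it for heteroskedastic normal mixture panel regressions. Their central observation concerns the identity $\partial_\mu^2f=2\partial_{\sigma^2}f$, which complicates the cross-sectional theory and no longer holds when $T\ge2$. They derive the null distribution and local power, caution that power may be lost when a mixing proportion tends to zero, and state that sequential EM testing is consistent.

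We ask whether removing this degeneracy has a cost in power against *fixed* alternatives. The identity is the heat equation, and its solutions have no strict local maxima. Without it, every fitted component can sit at a strict local maximum of the directional derivative of the likelihood. No split then improves the fit, although a component is missing.

The paper makes three contributions. First, we show that this happens on open sets of correctly specified panel models, for all $T\ge2$ and $M_0\ge3$, and also for $T=M_0=2$. All maximizations are assumed to be global, so the failure is not numerical. The test of $M_0=1$ is consistent. For two-period panels, it is therefore the only EM test that is consistent against all finite mixtures.

Second, we show that the cross-sectional test without regressors is consistent against alternatives with up to $2M_0$ components. Discarding all but one period can thus raise the limiting power from zero to one.

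Third, we show that sequential EM testing can stop at three or fewer components however large the true number is, and we provide a correction.

The EM test originates with Li, Chen, and Marriott (2009) and Chen and Li (2009). It was extended to general orders by Li and Chen (2010), Chen, Li, and Fu (2012), and Kasahara and Shimotsu (2015, 2019). Hao and Kasahara (2025) study the likelihood ratio test and information criteria in panel mixtures with bounds on the mixing proportions. We know of no earlier example of a fixed, correctly specified alternative against which an EM test has limiting power zero.

Our analysis uses the gradient function of Lindsay (1983), which Lindsay and Roeder (1992) combine with sign counting to diagnose one-parameter mixtures. Closest to our mechanism, Fukumizu, Akaho, and Amari (2002) show that duplicating a component gives a line of critical points, and they give a Hessian condition for these to be local maxima or saddle points. We must realize the local maximum case at all components at once, at the global null fit, under a true mixture with as little as one extra component. Spurious local maxima are known for Gaussian location mixtures (Jin et al., 2016), but those examples do not concern a search started from the best smaller model.

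Section 2 defines the model and the test. Sections 3 and 4 treat $M_0=1$ and $M_0\ge2$. Section 5 considers local alternatives, Section 6 the cross-sectional test, and Section 7 sequential testing. Proofs are in the appendices. We write $A\prec0$ when $A$ is negative definite. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Finite mixture panel normal regression model and the EM test

We observe i.i.d. vectors $W_i=\{Y_{it},X_{it}\}_{t=1}^T$, $i=1,\ldots,n$, where $T$ is fixed and $X_{it}\in\mathbb R^q$. The case $q=0$ is allowed, and we omit regressors with coefficients common to all types. For $\theta=(\mu,v,\beta)$, with $v=\sigma^2$, and a mixing distribution $G=\sum_j\alpha_j\delta_{\theta_j}$, let

$$
f_\theta(w):=\prod_{t=1}^T\frac1{\sqrt v}\,\phi\Big(\frac{y_t-\mu-x_t^\top\beta}{\sqrt v}\Big),\qquad f_G:=\sum_j\alpha_jf_{\theta_j},
$$

where $\phi$ is the standard normal density. The true conditional density is $f_{G^*}$, and $M^*$ is the smallest number of components that represents it. Expectations under $f_\theta$, $f_G$, and $f_{G^*}$ are written $E_\theta$, $E_G$, and $E$, always with the same distribution of regressors. Put $L_n(G):=\sum_i\log f_G(W_i)$ and $Q(G):=E\log f_G(W)$.

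**Assumption 1.** (a) The parameter space $\Theta$ is a compact box in $\mathbb R\times(0,\infty)\times\mathbb R^q$ that contains the true components. (b) If $q\ge1$, then $T\ge2$, the regressors are bounded, and

$$
\Gamma:=\frac1{T(T-1)}\sum_{s\ne t}E[(X_s-\bar x)(X_t-\bar x)^\top],\qquad \bar x:=\frac1T\sum_tEX_t,
$$

is positive definite.

Part (b) says that the regressors are persistent. For $d_t=\lambda_\mu+X_t^\top\lambda_\beta$, it gives

$$
E\sum_{s\ne t}d_sd_t=T(T-1)\{(\lambda_\mu+\bar x^\top\lambda_\beta)^2+\lambda_\beta^\top\Gamma\lambda_\beta\},\tag{1}
$$

which is positive for $T\ge2$ unless $(\lambda_\mu,\lambda_\beta)=0$.

The EM test of Hao and Kasahara (2022, Section 5) is as follows. Let $\hat G$ be an $M_0$-component maximum likelihood estimator, with components $\hat\theta_j$. Cut $\Theta$ at the midpoints between consecutive fitted intercepts, and call the closed piece around $\hat\theta_j$ its *cell*. Fix $h$. Consider $(M_0+1)$-component models in which two components are assigned to $\hat\theta_h$ and one to each other $\hat\theta_j$. Let $\tau$ be the share of the first of these two in their total weight, and define

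$$
PL_n:=L_n(G)+\sum_jp_n(v_j;\hat v_{(j)})+\log(2\min\{\tau,1-\tau\}).
$$

Here $\hat v_{(j)}$ is the variance of the fitted component to which $j$ is assigned, and $p_n(v;\hat v):=-a_n\{\hat v/v+\log(v/\hat v)-1\}\le0$ with $0\le a_n=O(1)$.

Let $\mathcal T\subset(0,1/2]$ be a finite set containing $1/2$. For $\tau_0\in\mathcal T$, the first step maximizes $PL_n$ with $\tau=\tau_0$ and each component in its assigned cell. It is followed by $K-1$ EM steps for $PL_n$, in which both restrictions are dropped. The statistic $EM_n(M_0)$ is the largest resulting value of $2\{PL_n-L_n(\hat G)\}$ over $h$ and $\tau_0$. It is nonnegative, and the test compares it with a positive critical value.

A maximizer of $Q$ among $M_0$-component models is called *pseudo-true*. Our consistency results for this test use the following condition.

**Assumption 2.** Every pseudo-true model has positive weights, distinct intercepts, and components in the interior of $\Theta$.

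The gradient function of such a model $G$ is

$$
D(\theta):=E[f_\theta/f_G]-1 .
$$

The first-order conditions say that $D$ and $\nabla D$ vanish at every component of $G$. The effect of a small split is therefore governed by $\nabla^2D$.

## 3 EM test for $H_0:M=1$

With one fitted component, heterogeneous coefficients show up in the covariance of the residuals, and heterogeneous variances show up in their fourth moments. One of the two always supplies a useful split.

**Proposition 1.** *Suppose that $T\ge2$, $M_0=1<M^*$, and Assumptions 1 and 2 hold. Then $\Pr(EM_n(1)\ge cn)\to1$ for some $c>0$.*

## 4 EM test for $H_0:M=M_0$ with $M_0\ge2$

Let $G_0$ have $M_0$ components $\theta_h^0$ with positive weights, distinct intercepts, and distinct variances. Let $G_1$ be another finite mixing distribution, and put

$$
G_\varepsilon:=(1-\varepsilon)G_0+\varepsilon G_1 .
$$

The null model absorbs part of this contamination by adjusting its parameters. To describe the rest, let $V$ be the span of the functions $f_{\theta_h^0}$ and $\nabla_\theta f_{\theta_h^0}$. Let $r$ be the unique function $(f_{G_1}-\psi)/f_{G_0}$, with $\psi\in V$, that is orthogonal to $V/f_{G_0}$ under $E_{G_0}$. Then

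$$
\dot D(\theta):=E_\theta[r]
$$

vanishes with its gradient at each $\theta_h^0$. Under $G_\varepsilon$, the gradient function is $\varepsilon\dot D$ to first order near these points. We say that $G_0$ *masks* $G_1$ if

$$
\nabla^2\dot D(\theta_h^0)\prec0\quad\text{for }h=1,\ldots,M_0.\tag{2}
$$

**Proposition 2.** *Suppose that Assumption 1(b) holds.*

*(a) If $T\ge2$ and $M_0\ge3$, some $G_0$ masks a one-component $G_1$.*

*(b) If $T=2$ and $M_0=2$, some $G_0$ masks a two-component $G_1$.*

*In both cases, $f_{G_1}/f_{G_0}$ can be taken to be bounded.*

In part (a), three components of $G_0$ are close to one another, and $G_1$ has a shifted mean and a smaller variance. In rescaled natural parameters, $\dot D$ approaches a positive multiple of

$$
P_0(\xi,\eta):=-(\xi^2+\eta-1)^2+\tfrac12\eta\{(1-\eta)^2-\xi^2\}.\tag{3}
$$

This polynomial, a deformation of the classical $E_6$ singularity, has three nondegenerate local maxima of height zero. Its $\eta^3$ term comes from a harmonic cubic in $(y_1,\ldots,y_T)$, which exists only when $T\ge2$. The other $M_0-3$ components have small variances and small weights.

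Masking has an exact consequence in samples. Fix $\underline\alpha>0$. Let $\mathcal E_n$ be the event that $EM_n(M_0)=0$ for every $K\ge1$ and that no $(M_0+1)$-component model with all weights at least $\underline\alpha$ has a higher likelihood than $\hat G$.

**Proposition 3.** *Suppose that Assumption 1 holds, that $G_0$ masks a $J$-component $G_1$, and that the components of both are interior to $\Theta$. For every $M^*\ge M_0+J$, there is a nonempty open set $\mathcal O$ of parameters with exactly $M^*$ components such that*

$$
\inf_{G^*\in\mathcal O}\Pr(\mathcal E_n)\ge1-Cn^{-1/2}.
$$

*The set $\mathcal O$ can be chosen inside any weak neighborhood of $G_0$.*

Hence, for $T\ge2$, $M_0\ge3$, and any sufficiently large box $\Theta$, the power of the EM test tends to zero on an open subset of $H_A:M=M_0+1$. Changing the critical value or adding iterations does not help. The same holds for the penalized likelihood ratio test that bounds the weights below by $\underline\alpha$. That test excludes the true weights in these examples by construction, whereas the EM test is designed to need no such bound.

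## 5 Power under local alternatives

The local power result of Hao and Kasahara (2022, Proposition 9) does not cover mixing proportions that tend to zero. Along such sequences, power can fall below the nominal level.

**Proposition 4.** *Under the conditions of Proposition 3, there are $\varepsilon_0,C>0$ such that, for all $n$ and $0<\varepsilon\le\varepsilon_0$,*

$$
\Pr(EM_n(M_0)>0)\le\frac C{\varepsilon\sqrt n}\quad\text{when }G^*=G_\varepsilon .
$$

For the pairs in Proposition 2, the alternatives $\varepsilon=\lambda/\sqrt n$ are contiguous to $G_0$, because $f_{G_1}/f_{G_0}$ is bounded. Their limiting rejection probability is at most $C/\lambda$, which tends to zero as they move away from the null.

## 6 Comparison with the cross-sectional model

When $T=1$, the heat equation gives $\partial_\mu^2D=2\partial_vD=0$ at every pseudo-true component, so (2) is impossible. Consistency requires more, because a split then acts through higher derivatives of $D$. A count of sign changes shows that these cannot all vanish.

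**Proposition 5.** *Suppose that $q=0$ and $M_0<M^*\le2M_0$.*

*(a) If $T=1$ and Assumptions 1 and 2 hold, then $\Pr(EM_n(M_0)\ge cn)\to1$ for some $c>0$.*

*(b) In Proposition 3, $\mathcal O$ can be chosen so that, at each of its points, the conclusion of (a) holds for the statistic computed from $Y_{11},\ldots,Y_{n1}$ alone.*

Part (b) covers both $M^*=M_0+1$ with $M_0\ge3$ and $(M_0,M^*)=(2,4)$.

## 7 Sequential hypothesis testing

Let $\hat M_{\rm EM}$ be the first order that the EM test does not reject. By Propositions 2 and 3, for every $T\ge2$ and $M^*\ge4$ there is an open set of $M^*$-component models on which $\Pr(\hat M_{\rm EM}\le3)\to1$. If $T=2$, three can be replaced by two.

Proposition 10 of Hao and Kasahara (2022) asserts consistency of sequential testing for both the penalized likelihood ratio test and the EM test. Its proof treats the former and describes the latter as similar. The argument does not carry over, because a strict Kullback–Leibler improvement from $M_0$ to $M_0+1$ components does not make $EM_n(M_0)$ diverge. Nor is the null fit irregular in our examples. For $G^*$ near $G_0$, the pseudo-true model is interior and unique up to labels, with nonsingular Hessian and information matrices. We have not checked their Assumption 4 at the other orders, whose fits do not enter $EM_n(M_0)$.

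A remedy is to search once for a new component away from the fitted ones. Following the power enhancement idea of Fan, Liao, and Yao (2015), define

$$
S_n(M_0):=2\max_{\theta\in\Theta,\ 0\le\alpha\le1}\{L_n((1-\alpha)\hat G+\alpha\delta_\theta)-L_n(\hat G)\},
$$

$$
EM_n^+(M_0):=\max\{EM_n(M_0),\,S_n(M_0)-b_n\},
$$

where $b_n/\log n\to\infty$ and $b_n/n\to0$.

**Proposition 6.** *Suppose that Assumption 1 holds.*

*(a) If $M^*=M_0$, then $\Pr(EM_n^+(M_0)=EM_n(M_0))\to1$.*

*(b) If $M^*>M_0$, then $\Pr(EM_n^+(M_0)\ge cn)\to1$ for some $c>0$.*

Suppose also that $EM_n(M^*)=O_p(1)$, as in Proposition 8 of Hao and Kasahara (2022). Sequential testing with $EM_n^+$ is then consistent for any critical values that diverge and are $o_p(n)$.

## 8 Conclusion

Repeated observations simplify the null distribution of the EM test, but they also allow a missing type to be invisible to every split of the fitted types. A nonrejection should therefore be accompanied by a search such as $S_n$.

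Our examples involve similar types and at least one rare type, and we make no claim about the size of the open sets. We also leave open the test of $M_0=2$ when $T\ge3$, and against exactly three components when $T=2$.

## Appendix A. Proofs of propositions

Throughout the appendices, $\mathbf e:=(1,\ldots,1)^\top/\sqrt T$, $u:=\mathbf e^\top y$, and $R:=|y|^2$. When $q=0$, the components are the distributions $N(m\mathbf e,vI)$. They form an exponential family with sufficient statistic $(R,u)$.

**Proof of Proposition 1.** Let $U$ have rows $(1,X_t^\top)$, and write $b_j=(\mu_j^*,\beta_j^{*\top})^\top$. By (1), $E[U^\top U]$ is nonsingular. The first-order conditions therefore give the pseudo-true value $\bar\theta$:

$$
\bar b=\sum_j\alpha_j^*b_j,\qquad\bar v=\sum_j\alpha_j^*v_j^*+\gamma,
$$

where $\Sigma:=\sum_j\alpha_j^*U(b_j-\bar b)(b_j-\bar b)^\top U^\top$ and $\gamma:=E\operatorname{tr}\Sigma/T$. Given $U$, the residual $Y-U\bar b$ has second moment $\Sigma+(\bar v-\gamma)I$. Hence $\nabla_b^2D(\bar\theta)=\bar v^{-2}E[U^\top(\Sigma-\gamma I)U]$, and

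$$
\sum_j\alpha_j^*(b_j-\bar b)^\top\nabla_b^2D(\bar\theta)(b_j-\bar b)=\bar v^{-2}E\operatorname{tr}\{(\Sigma-\gamma I)^2\}.
$$

If the $b_j$ are not all equal, (1) shows that $\Sigma$ is not almost surely diagonal, so this quantity is positive. If they are all equal, the $v_j^*$ are not, and

$$
\partial_v^2D(\bar\theta)=\frac{T(T+2)}{4\bar v^4}\sum_j\alpha_j^*(v_j^*-\bar v)^2>0 .
$$

In either case, $\lambda^\top\nabla^2D(\bar\theta)\lambda>0$ for some $\lambda$. By Lemma 1(a) with $\ell=2$, the split $\bar\theta\pm t\lambda$ raises $Q$ by at least $ct^2-Ct^4$. Lemma 1(b) completes the proof. ∎

**Proof of Proposition 2.** First let $q=0$. Then $r$ is well defined whenever the components of $G_0$ are distinct, and the Hessians in (2) are continuous in $G_0$ by dominated convergence. It suffices to obtain (2), since a small perturbation then makes the intercepts and variances distinct. In both constructions, the variances in $G_1$ are smaller than the largest variance in $G_0$, so $f_{G_1}/f_{G_0}$ is bounded.

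*Part (a).* Apply Lemma 3 with $\bar f$ the $N(0,I)$ density, $(a,b,d)=(3,4,12)$, and the points $(\pm1,0)$ and $(0,\eta_0)$, where $\eta_0>0$. Here $\Lambda$ indexes the nine monomials of degree at most three other than $\eta^3$. A cubic that vanishes with its gradient at the three points has two double zeros on each side of their triangle. It is thus a multiple of $\eta\{(1-\eta/\eta_0)^2-\xi^2\}$, which contains $\eta^3$. This verifies the interpolation condition of Lemma 3.

Take $G_1$ from Lemma 4 and the $M_0-3$ additional components from Lemma 5. These lemmas give $c_{40}<0<c_{03}$ and the required inequalities at the additional components. Choose $\eta_0^3=|c_{40}|/(2c_{03})$. The polynomial in Lemma 3 is then $|c_{40}|P_0(\xi,\eta/\eta_0)$, with $P_0$ as in (3). Up to terms of order three,

$$
P_0(\pm(1+s),t)=-4s^2-5st-2t^2,\qquad P_0(s,1+t)=-\tfrac12(s^2+t^2).
$$

Both forms are negative definite, so Lemma 3 gives (2).

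*Part (b).* Apply Lemma 3 with $\bar f$ the $N(2\mathbf e,I_2)$ density, $(a,b,d)=(1,2,4)$, the points $(\pm1,0)$, and no additional components. Now $\mathcal P=\operatorname{span}\{1,R,R^2,R^3,u,uR\}$. The interpolation condition holds because a nonzero cubic cannot have two double zeros and a nonzero affine function cannot have two zeros.

Under $\bar f$, $u\sim N(2,1)$ and $R-u^2$ is an independent $\chi_1^2$ variable. This gives the following moments.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\bar ER^k$ | 1 | 6 | 56 | 688 | 10368 | 184064 | 3748864 | 85960704 |
| $\bar EuR^k$ | 2 | 16 | 176 | 2432 | 40192 | 770048 | | |
| $\bar Eu^2R^k$ | 5 | 48 | 600 | 9152 | | | | |
| $\bar Eu^3R^k$ | 14 | 156 | | | | | | |

Substitution shows that each of the following polynomials is orthogonal to $\mathcal P$:

$$
\begin{aligned}
A_1&=2516u^2-R^3+137R^2-974uR-146R-1608u+112,\\
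A_2&=uR^2-324u^2-17R^2+110uR+34R+240u-48,\\
A_3&=R^4-147840u^2-6912R^2+56640uR+2240R+99072u-1920.
\end{aligned}
$$

The residuals of $u^2$, $uR^2$, and $R^4$ from projection on $\mathcal P$ are therefore

$$
A_1/2516,\qquad A_2+324A_1/2516,\qquad A_3+147840A_1/2516 .
$$

Their expectations under $G_1$ equal $2c_{02}$, $2c_{21}$, and $24c_{40}$, because projection is self-adjoint.

Let $G_1$ put weight $3/4$ on $N(0,vI)$ and $1/4$ on $N(5\mathbf e,vI)$. The vector $(A_1,A_2,A_3)$ equals $(112,-48,-1920)$ at $y=0$ and $(-428,152,4065)$ at $y=5\mathbf e$. As $v\to0$, it follows that

$$
2516\,(2c_{02},\,2c_{21},\,24c_{40})\to(-23,\,-2420,\,-4466475).
$$

Since $3\cdot2420^2<23\cdot4466475$, we have $c_{02}<0$ and $c_{21}^2<4c_{02}c_{40}$ for small $v$. The polynomial in Lemma 3 is

$$
c_{02}\eta^2+c_{21}\eta(\xi^2-1)+c_{40}(\xi^2-1)^2 .
$$

Its Hessian at $(\pm1,0)$ is negative definite, which gives (2).

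*Regressors.* For $q\ge1$, give all components the slope $\beta=0$ and keep the same $r(y)$. For $m\in\mathbb R^T$, let $F(m,v)$ be the mean of $r$ under $N(m,vI)$. This function is symmetric in the coordinates of $m$ and satisfies $2\partial_vF=\sum_t\partial_{m_t}^2F$. At a component of $G_0$, the conditions $\dot D_\mu=\dot D_v=0$ therefore imply

$$
\partial_{m_t}F=\partial_{m_t}^2F=0,\qquad\partial_{m_s}\partial_{m_t}F=\frac{\dot D_{\mu\mu}}{T(T-1)}\ \ (s\ne t),\qquad\partial_{m_t}\partial_vF=\frac{\dot D_{\mu v}}T .
$$

Thus $r$ is also orthogonal to the slope scores, so it is the residual for the model with regressors. By (1), the second derivative of $\dot D$ in direction $(\lambda_\mu,\lambda_v,\lambda_\beta)$ is

$$
\dot D_{\mu\mu}\bar\lambda^2+2\dot D_{\mu v}\bar\lambda\lambda_v+\dot D_{vv}\lambda_v^2+\dot D_{\mu\mu}\lambda_\beta^\top\Gamma\lambda_\beta,\qquad\bar\lambda:=\lambda_\mu+\bar x^\top\lambda_\beta .
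$$

This is negative for every nonzero direction. ∎

**Proof of Propositions 3 and 4.** Proposition 4 is Lemma 2 with $G^*=G_\varepsilon$. For Proposition 3, fix a small $\varepsilon$ and write $G_\varepsilon$ with $M^*$ components, adding zero weights if needed. The condition $\|\mathbb P_{G^*}-\mathbb P_{G_\varepsilon}\|<\kappa\varepsilon$ of Lemma 2 holds on a neighborhood of this parameter. Let $\mathcal O$ consist of the interior parameters in a small such neighborhood that have distinct variances and intercepts. They have exactly $M^*$ components, by the identification argument in Step 2 of that lemma. ∎

**Proof of Proposition 5.** (a) Let $G$ be pseudo-true, with components $(\mu_h,v_h)$, and put $g:=f_{G^*}/f_G-1\not\equiv0$. Then $D(\cdot,v)$ is the convolution of $g$ with the $N(0,v)$ density. Since $f_{G^*}$ has Gaussian tails, the integral converges absolutely for $v<\bar v$, for some $\bar v>\max_hv_h$. In this range, $D$ solves the heat equation, and $D(\cdot,v)$ is analytic and not identically zero. Let $k_h$ be the order of the zero of $D(\cdot,v_h)$ at $\mu_h$. The first-order conditions give $k_h\ge3$.

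We show that some $k_h\le5$, by Sturm's zero-counting argument. A nontrivial linear combination of $k$ normal densities with distinct variances has at most $2k-2$ zeros (Kalai, Moitra, and Valiant, 2010). By perturbation, the same bound holds for sign changes with arbitrary variances. Gaussian convolution does not increase the number of sign changes (Karlin, 1968). So the number $N(v)$ of sign changes of $D(\cdot,v)$ is nonincreasing, and

$$
N(v)\le2(M^*+M_0)-2<6M_0.\tag{4}
$$

Taylor's formula and the heat equation give, as $t\downarrow0$,

$$
D(\mu_h+\sqrt t\,z,\,v_h-t)=t^{k_h/2}\{\partial_\mu^{k_h}D(\mu_h,v_h)\mathrm{He}_{k_h}(z)/k_h!+o(1)\},
$$

where the Hermite polynomial $\mathrm{He}_k$ has $k$ simple real zeros. Choose points that exhibit all sign changes at variance $v_h$. Add the endpoints of small intervals around the intercepts of the components with that variance. The signs at all these points persist at $v_h-t$. The interval around $\mu_h$ now contributes at least $k_h$ changes in place of $k_h\bmod2$. If every $k_h\ge6$, then $N$ increases by at least $6M_0$ in total as $v$ decreases, contradicting (4).

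Fix $h$ with $k:=k_h\in\{3,4,5\}$, and take $\theta_\pm=(\mu_h\pm ta,\ v_h-t^2a^2\pm t^2b)$. For a solution of the heat equation, the average over $\theta_\pm$ has Taylor series $\sum_jm_jt^j\partial_\mu^j$ at $\theta_h$, where

$$
\sum_jm_js^j=e^{-a^2s^2/2}\cosh\Big(as+\frac{bs^2}2\Big)=1+\frac{ab}2s^3+\Big(\frac{b^2}8-\frac{a^4}{12}\Big)s^4-\frac{a^3b}6s^5+\cdots .
$$

Each of $m_3,m_4,m_5$ takes both signs. Choose $(a,b)$ so that $m_k\partial_\mu^kD(\theta_h)>0$. By Lemma 1(a) with $\ell=3$, the split raises $Q$ by at least $ct^k-Ct^6>0$ for small $t$. Lemma 1(b) applies.

(b) The first-period marginal is a univariate normal mixture with mixing distribution $G^*$. By compactness and identifiability, its pseudo-true models approach $G_0$ as $G^*\to G_0$ weakly. They therefore satisfy Assumption 2 when $\mathcal O$ is close enough to $G_0$. ∎

**Proof of Proposition 6.** (a) The $(M_0+1)$-component densities are Lipschitz in their parameters, with Lipschitz constant $H(y)=Ce^{-c|y|^2}$. Take a $1/n$-net of the parameter space with $O(n^C)$ points. At each point $G$ of the net,

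$$
E\prod_i\frac{f_G(W_i)+H(Y_i)/n}{f_{G^*}(W_i)}\le\exp\int H .
$$

Markov's inequality and a union bound give $\sup_GL_n(G)-L_n(G^*)=O_p(\log n)$. Since $L_n(\hat G)\ge L_n(G^*)$, we obtain $S_n=O_p(\log n)$. The claim follows from $EM_n\ge0$.

(b) We argue as in Leroux (1992). For a pseudo-true $G$, we have $\sum_j\alpha_j^*E[f_{\theta_j^*}/f_G]=E[f_{G^*}/f_G]>1$, so some $E[f_{\theta_j^*}/f_G]$ exceeds one, possibly being infinite. As $\alpha\downarrow0$, $\alpha^{-1}\log(1+\alpha x)$ increases to $x$. By monotone convergence, $Q((1-\alpha)G+\alpha\delta_{\theta_j^*})>Q(G)$ for some $\alpha$. The same $(\alpha,\theta_j^*)$ gives a gain bounded away from zero on a neighborhood of $G$. Finitely many such neighborhoods cover the compact set of pseudo-true parameters. The uniform law of large numbers then gives $\Pr(S_n\ge cn)\to1$. ∎

## Appendix B. Auxiliary results and their proofs

### B.1 Lemmas on the test statistic

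**Lemma 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $G$ be pseudo-true. Let $G_t$ divide the weight $\alpha_h$ equally between $\theta_+(t)$ and $\theta_-(t)$, two smooth curves starting at $\theta_h$. If the first $\ell-1$ derivatives of $f_{\theta_+(t)}+f_{\theta_-(t)}$ vanish at $t=0$, then for small $t>0$,*

$$
Q(G_t)-Q(G)\ge\tfrac12\alpha_h\{D(\theta_+(t))+D(\theta_-(t))\}-Ct^{2\ell}.
$$

*(b) If every pseudo-true model has arbitrarily small equal splits that raise $Q$, then $\Pr(EM_n(M_0)\ge cn)\to1$ for some $c>0$.*

*Proof.* (a) Let $A:=f_{G_t}/f_G-1$. Since $\alpha_hf_{\theta_h}\le f_G$, Taylor's formula gives

$$
|A|\le Ct^\ell(1+R)^\ell e^{Ct(1+R)},\qquad1+A\ge e^{-Ct(1+R)} .
$$

Take expectations in $\log(1+A)\ge A-A^2/(1+A)$.

(b) The functions $\log f_G$ are continuous on a compact parameter space and bounded by $C(1+R)$. So $L_n/n\to Q$ uniformly in probability, and $\hat G$ approaches the set of pseudo-true models. For each such model, fix an improving split whose components are interior to their cells. This split is feasible in the first step, with $\tau_0=1/2$, whenever $\hat G$ is near that model. A finite cover gives a uniform gain in $Q$. The penalty is $O(1)$, and EM steps do not decrease $PL_n$. ∎

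Let $\mathbb P_G$ denote the distribution of $W$ under $G$, and $\mathbb P_n$ the empirical distribution.

**Lemma 2.** *Under the conditions of Proposition 3, there are constants $\kappa,\varepsilon_0,C>0$ and a seminorm $\|\cdot\|$, in which $\mathbb P_G$ is continuous in the parameters of $G$, with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\|\mathbb P_{G^*}-\mathbb P_{G_\varepsilon}\|\le\kappa\varepsilon$, then $\Pr(\mathcal E_n)\ge1-C/(\varepsilon\sqrt n)$.*

*Proof. Step 1: the seminorm.* Choose disjoint closed balls $B_h\subset\operatorname{int}\Theta$ of radius $\rho$ around the $\theta_h^0$, on which $\nabla^2\dot D\prec0$. Let $\mathcal N$ be the set of $M_0$-component models with $\theta_h\in B_h$ and weights at least half those of $G_0$. Let $\mathcal F$ consist of

- the functions $\log f_G$, for all $(M_0+1)$-component $G$; and
- the $\theta$-derivatives of $f_\theta/f_G$ of orders zero to two, for $\theta\in\bigcup_hB_h$ and $G\in\mathcal N$.

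Put $\|\nu\|:=\sup_{g\in\mathcal F}|\int g\,d\nu|$.

Functions of the second kind, and their parameter derivatives of any fixed order, are bounded by a polynomial in $R$ times $e^{C\rho R}$. Functions of the first kind are bounded by $C(1+R)$ and are Lipschitz in the components with the same bound. A change $\Delta\alpha$ in the weights changes them by at most

$$
\log(1+|\Delta\alpha|e^{C(1+R)})\le\gamma^{-1}|\Delta\alpha|^\gamma e^{\gamma C(1+R)},\qquad0<\gamma\le1 .
$$

For small $\rho$ and $\gamma$, all these bounds are square integrable uniformly over mixtures on $\Theta$. Dominated convergence gives the stated continuity. The bracketing numbers of $\mathcal F$ grow polynomially, so $E\|\mathbb P_n-\mathbb P_{G^*}\|\le Cn^{-1/2}$ uniformly in $G^*$ (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2). By Markov's inequality, it remains to show that

$$
\|\mathbb P_n-\mathbb P_{G_\varepsilon}\|\le2\kappa\varepsilon\tag{5}
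$$

implies $\mathcal E_n$ when $\kappa\le1$ and $\varepsilon_0$ are small. Implied constants below do not depend on $\kappa$ or $\varepsilon$.

*Step 2: localization.* Finite Gaussian mixtures on $\mathbb R^T$ are identifiable (Yakowitz and Spragins, 1968). Suppose that $f_G=f_{G_0}$ almost everywhere. Because the variances in $G_0$ are distinct, each component of $G$ with positive weight has the variance of exactly one $\theta_h^0$, and almost surely has its mean vector. By (1), $G=G_0$.

Under (5), any $(M_0+1)$-component $G$ with $L_n(G)\ge L_n(G_0)$ satisfies $E_{G_0}\log(f_{G_0}/f_G)\le C\varepsilon$. By compactness, all such $G$ approach $G_0$ uniformly as $\varepsilon_0\to0$. In particular, the parameters of $\hat G$ approach those of $G_0$.

Now suppose that such a $G$ is feasible in the first step of the test, or has all weights at least $\underline\alpha$. Any limit of its parameters represents $G_0$ with all weights positive. In the first case, this holds because each limiting cell contains exactly one $\theta_h^0$ and $\tau_0$ ranges over a finite subset of $(0,1)$. For small $\varepsilon_0$, therefore, all components of $G$ have positive weight and lie in $\bigcup_hB_h$.

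*Step 3: the sample gradient function.* Let $\vartheta$ be the vector of free parameters of the null model, $s$ its score at $G_0$, and $\mathcal I:=E_{G_0}[ss^\top]$. Gaussian densities with distinct variances are linearly independent over polynomials in $y$. Together with (1), this shows that $\mathcal I$ is nonsingular. Hence

$$
r=f_{G_1}/f_{G_0}-1-s^\top\mathcal I^{-1}E_{G_1}s .
$$

Put $\Delta:=\hat\vartheta-\vartheta_0$. By (5), the likelihood equations give

$$
0=-\mathcal I\Delta+\varepsilon E_{G_1}s+O(|\Delta|^2+\varepsilon|\Delta|+\kappa\varepsilon).
$$

Since $\Delta$ is small by Step 2, $\Delta=\varepsilon\mathcal I^{-1}E_{G_1}s+O(\varepsilon^2+\kappa\varepsilon)$.

Let $D_n(\theta):=\mathbb P_n[f_\theta/f_{\hat G}]-1$. Using (5) and $E_{G_0}[\nabla^2f_\theta/f_{G_0}]=0$, we obtain, uniformly on the balls,

$$
\begin{aligned}
\nabla^2D_n(\theta)&=\varepsilon E_{G_1}\Big[\frac{\nabla^2f_\theta}{f_{G_0}}\Big]-E_{G_0}\Big[\frac{\nabla^2f_\theta}{f_{G_0}}\,s^\top\Delta\Big]+O(\varepsilon^2+\kappa\varepsilon)\\
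&=\varepsilon\{\nabla^2\dot D(\theta)+O(\varepsilon+\kappa)\}.
\end{aligned}
$$

For small $\kappa$ and $\varepsilon_0$, $D_n$ is thus strictly concave on each $B_h$. The likelihood equations say that $D_n(\hat\theta_h)=0$ and $\nabla D_n(\hat\theta_h)=0$. So $D_n<0$ on $B_h\setminus\{\hat\theta_h\}$. For every $G$ supported in the balls, $\log x\le x-1$ gives

$$
L_n(G)-L_n(\hat G)\le n\int D_n\,dG\le0.\tag{6}
$$

With Step 2, this proves the part of $\mathcal E_n$ concerning weights at least $\underline\alpha$.

*Step 4: the EM steps.* Duplicating $\hat\theta_h$ is feasible in the first step and has zero variance penalty. A first-step maximizer $G$ therefore has $L_n(G)\ge L_n(\hat G)$. By Step 2, equality holds throughout (6). Each component of $G$ then equals the fitted component in its cell, and $f_G(W_i)=f_{\hat G}(W_i)$ for all $i$.

An EM step preserves these properties. The posterior weights $w_{ij}=\alpha_jf_{\theta_j}(W_i)/f_{\hat G}(W_i)$ average to $\alpha_j$, because $D_n(\theta_j)=0$. The equation $\nabla D_n(\theta_j)=0$ is the first-order condition for maximizing $\sum_iw_{ij}\log f_\theta(W_i)$. This is a weighted normal regression. Its design has full rank, since otherwise $D_n$ would be constant in some direction. So $\theta_j$ is its unique maximizer, and $\theta_j$ also maximizes the variance penalty. Updating $\tau$ only moves weight between two identical components.

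Consequently, $PL_n-L_n(\hat G)=\log(2\min\{\tau,1-\tau\})\le0$ at every iteration, with equality when $\tau_0=1/2$. Thus $EM_n(M_0)=0$ for every $K$. ∎

### B.2 Lemmas for the construction

Here $q=0$ and $T\ge2$. Let $\bar f$ be a component density with variance one, and $\bar E$ its expectation. We index components by $(\xi,\eta)$, so that their densities are proportional to $\bar fe^{\xi R+\eta u}$.

For positive integers $a,b,d$, put

$$
\Lambda:=\{(i,j)\in\mathbb Z_{\ge0}^2:ai+bj<d\},\qquad\mathcal P:=\operatorname{span}\{R^iu^j:(i,j)\in\Lambda\}.
$$

Given points $z_h=(\xi_h,\eta_h)$, $h=1,\ldots,k$, let $\mathcal J(p)\in\mathbb R^{3k}$ list the values and gradients of a function $p$ at these points. The *interpolation condition* is that the vectors $\mathcal J(\xi^i\eta^j)$, $(i,j)\in\Lambda$, form a basis of $\mathbb R^{3k}$.

**Lemma 3.** *Suppose that the interpolation condition holds. Let the components of $G_1$, and distinct additional components $\theta_{k+1},\ldots,\theta_{M_0}$, have variances below one. Let $\bar r$ be the residual of $f_{G_1}/\bar f$ from projection in $L^2(\bar f)$ on*

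$$
\mathcal P+\sum_{h>k}N_h,\qquad N_h:=\operatorname{span}\{1,R,u\}\,f_{\theta_h}/\bar f.\tag{7}
$$

*Put $c_{ij}:=\bar E[\bar rR^iu^j]/(i!j!)$. Let $P$ be the unique polynomial with $\mathcal J(P)=0$ that equals $\sum_{ai+bj=d}c_{ij}\xi^i\eta^j$ plus terms with exponents in $\Lambda$. Suppose that $\nabla^2P(z_h)\prec0$ for $h\le k$, and that $\nabla^2_\theta E_\theta\bar r\prec0$ at $\theta_h$ for $h>k$.*

*Let $G_0$ give weight $\delta$ to each additional component and divide the rest equally among the points $(\delta^a\xi_h,\delta^b\eta_h)$. Then (2) holds for all small $\delta>0$.*

*Proof.* The part of $V/\bar f$ belonging to the first $k$ components is spanned by the entries of

$$
\mathcal J\big(e^{\delta^a\xi R+\delta^b\eta u}\big)=\sum_{i,j}\frac{\delta^{ai+bj}R^iu^j}{i!j!}\,\mathcal J(\xi^i\eta^j).
$$

Take coordinates in the basis $\{\mathcal J(\xi^i\eta^j)\}_\Lambda$, and multiply coordinate $(i,j)$ by $i!j!\,\delta^{-ai-bj}$. The result is $R^iu^j+O(\delta e^{R/20})$, since all exponents outside $\Lambda$ have $ai+bj\ge d$. Thus $V/\bar f$ has a basis that converges pointwise to a basis of (7) and is dominated by $Ce^{R/20}$. Also, $\bar f/f_{G_0}\to1$ with the same bound.

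By dominated convergence, the normal equations for $r$ converge to those for $\bar r$. Hence $r\to\bar r$ pointwise, with $|r|\le Ce^{R/10}$. This gives (2) for $h>k$.

The functions $F_\delta(\xi,\eta):=\bar E[re^{\xi R+\eta u}]$ converge uniformly for complex $|\xi|,|\eta|\le1/4$. By Cauchy's estimates,

$$
\delta^{-d}F_\delta(\delta^a\xi,\delta^b\eta)=p_\delta(\xi,\eta)+\sum_{ai+bj=d}c_{ij}\xi^i\eta^j+o(1)
$$

in $C^2$ on compact sets, where $p_\delta$ has exponents in $\Lambda$. The normal equations say that $\mathcal J$ annihilates the left-hand side. By the interpolation condition, $p_\delta$ converges, and the left-hand side tends to $P$ in $C^2$.

Finally, $F_\delta$ is $\dot D$ times a positive smooth function. At a point where the value and gradient vanish, neither this factor nor a change of coordinates affects negative definiteness. This gives (2) for $h\le k$. ∎

In the last two lemmas, $\bar f$ is the $N(0,I)$ density and $(a,b,d)=(3,4,12)$. A subscript $u$ denotes differentiation along $\mathbf e$, and $\Delta_y$ is the Laplacian. For a smooth function $g$, define the following matrix, with $g$ and its derivatives evaluated at $y=x\mathbf e$:

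$$
\mathcal H(g,x):=\begin{pmatrix}g_{uu}-\frac1T\Delta_yg+\frac{T-1}T\big(\frac{x^2}4g-xg_u\big)&\frac{T+2}2\big(g_u-\frac x2g\big)\\[4pt]\frac{T+2}2\big(g_u-\frac x2g\big)&\frac{T(T+2)}4\,g\end{pmatrix}.
$$

**Lemma 4.** *There is a one-component $G_1$, with variance below one, such that the residual $r_0$ of $f_{G_1}/\bar f$ from projection on $\mathcal P$ satisfies*

*(a) $\bar E[r_0R^4]<0<\bar E[r_0u^3]$;*

*(b) $\mathcal H(r_0,x)\prec0$ for all $x$ in some open interval.*

*Proof.* Let $h_j$ be the homogeneous harmonic polynomial of the form $u^j+\sum_{l\ge1}\gamma_{jl}R^lu^{j-2l}$. It is nonzero because $T\ge2$. In particular, $h_3=u^3-3uR/(T+2)$. With $L_i^{(\nu)}$ the Laguerre polynomials, put

$$
e_{ij}:=L_i^{(T/2+j-1)}(R/2)\,h_j .
$$

In polar coordinates, orthogonality of spherical harmonics and of Laguerre polynomials shows that the $e_{ij}$ are orthogonal in $L^2(\bar f)$. Those with $2i+j\le l$ span the polynomials in $(R,u)$ of degree at most $l$ in $y$. Those with $(i,j)\in\Lambda$ span $\mathcal P$.

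The polynomial $L_4^{(T/2-1)}$ has four simple positive zeros, so it is negative at some $\zeta>0$. For small $m>0$, let $f_{G_1}$ be the $N(m\mathbf e,(1-\omega)I)$ density, where $\omega:=m^2/(2\zeta)$.

(a) The generating function $\sum_ie_{i0}s^i=(1-s)^{-T/2}\exp\{-Rs/(2(1-s))\}$ has expectation

$$
(1-\omega s)^{-T/2}\exp\{-m^2s/(2(1-\omega s))\}
$$

under $G_1$. Comparing coefficients, and using the mean value property for $h_3$, gives

$$
E_{G_1}e_{40}=\omega^4L_4^{(T/2-1)}(\zeta)<0,\qquad E_{G_1}e_{03}=\frac{T-1}{T+2}\,m^3>0.\tag{8}
$$

Both $e_{40}$ and $e_{03}$ are orthogonal to $\mathcal P$. Modulo $\mathcal P$, they are positive multiples of $R^4$ and $u^3$. This proves (a).

(b) The coefficient of $m^l$ in the Taylor series of $f_{G_1}/\bar f$ is a polynomial in $(R,u)$ of degree at most $l$ in $y$. It is orthogonal to every polynomial $p$ of lower degree, because $E_{G_1}p$ has degree at most $\deg p$ in $m$. It is therefore a combination of the $e_{ij}$ with $2i+j=l$. Projection removes the terms in $\Lambda$, so

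$$
r_0=\sum_{(i,j)\notin\Lambda,\ 2i+j\le8}k_{ij}\,m^{2i+j}e_{ij}+O(m^9)
$$

in $C^2$ on the unit ball. By (8), $k_{40}<0<k_{03}$.

Evaluate at $y=-m^2\mathbf e$. Since $e_{ij}$ vanishes to order $j$ at the origin, the terms have at most the following orders.

| Terms | Value | First derivatives | Second derivatives |
|---|---|---|---|
| $j=0,\ i\ge4$ | $m^8$ | $m^8$ | $m^8$ |
| $j=1,\ i\ge3$ | $m^9$ | $m^7$ | $m^7$ |
| $j=2,\ i\ge2$ | $m^{10}$ | $m^8$ | $m^6$ |
| $j=3,\ i=0$ | $m^9$ | $m^7$ | $m^5$ |
| other $j\ge3$ | $m^{11}$ | $m^9$ | $m^7$ |

Moreover, $e_{40}(0)>0$, $\Delta_yh_3=0$, and $\partial_u^2h_3=6(T-1)u/(T+2)$. For some $c_1,c_2>0$, it follows that

$$
\mathcal H(r_0,-m^2)=\begin{pmatrix}-c_1m^5+O(m^6)&O(m^7)\\O(m^7)&-c_2m^8+O(m^9)\end{pmatrix}.
$$

The determinant is $c_1c_2m^{13}+O(m^{14})$, so the matrix is negative definite for small $m$. Fix such an $m$ and use continuity in $x$. ∎

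**Lemma 5.** *Let $G_1$ be as in Lemma 4, and let $x_4,\ldots,x_{M_0}$ be distinct points of the interval in its part (b). Let $\theta_h$ be the component $N(x_h\mathbf e,vI)$. For small $v$, the residual $\bar r$ of Lemma 3, with $k=3$, satisfies $c_{40}<0<c_{03}$ and $\nabla_\theta^2E_\theta\bar r\prec0$ at $\theta_4,\ldots,\theta_{M_0}$.*

*Proof.* If $M_0=3$, then $\bar r=r_0$ and the claim is Lemma 4(a). Otherwise, put $\lambda:=1/(2-v)$. The function $f_{\theta_h}^2/\bar f$ is proportional to the $N(2\lambda x_h\mathbf e,\lambda vI)$ density. For a given $h$, let

$$
z:=(y-2\lambda x_h\mathbf e)/\sqrt v,\qquad z_1:=\mathbf e^\top z .
$$

For $\varphi\in N_h$ of unit norm, $\varphi\bar f^{1/2}$ is the square root of that density times an affine function of $(z_1,|z|^2)$ with bounded coefficients. Hence $|\varphi|\bar f^{1/2}\le Cv^{-T/4}e^{-|z|^2/4}$. The inner product of $\varphi$ with $r_0$, or with a fixed polynomial, is thus $O(v^{T/4})$. Its inner product with a unit vector in $N_l$, $l\ne h$, is $O(e^{-c/v})$.

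The Gram matrix of the union of orthonormal bases of $\mathcal P,N_4,\ldots,N_{M_0}$ therefore tends to the identity as $v\to0$. Since $r_0\perp\mathcal P$,

$$
\bar r=r_0-\pi-\sum_h\varphi_h,\qquad\pi\in\mathcal P,\quad\varphi_h\in N_h,
$$

where $\pi$ and all $\varphi_h$ tend to zero in $L^2(\bar f)$. The signs of $c_{40}$ and $c_{03}$ now follow from Lemma 4(a).

The normal equations give $E_{\theta_h}[\bar r\,(1,z_1,|z|^2)]=0$. In the natural parameters for $(z_1,|z|^2)$, the Hessian of $E_\theta\bar r$ at $\theta_h$ is therefore $E_{\theta_h}[\bar rS(z)]$, where $S$ is the symmetric matrix with entries

$$
\begin{aligned}
S_{11}&=z_1^2-|z|^2/T,\\
S_{12}&=z_1\{|z|^2-(T+2)\lambda\},\\
S_{22}&=|z|^4-2(T+2)\lambda|z|^2+T(T+2)\lambda^2 .
\end{aligned}
$$

These entries are orthogonal to $1$, $z_1$, and $|z|^2$ under $N(0,\lambda I)$, so $E_{\theta_h}[\varphi_hS]=0$ exactly. For $l\ne h$, the bound on $\varphi_l$ gives $E_{\theta_h}[\varphi_lS]=O(e^{-c/v})$.

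It remains to evaluate $E_{\theta_h}[gS]$ for $g:=r_0-\pi$. The derivatives of $g$ converge locally uniformly to those of $r_0$ and have uniform polynomial bounds. Under $\theta_h$, write $y=x_h\mathbf e+\sqrt vZ$ with $Z\sim N(0,I)$. Then $z=Z+b$, where $b=-\sqrt v\lambda x_h\mathbf e$. With $\bar S(b):=ES(Z+b)$, Hermite expansion and Gaussian integration by parts give the finite sum

$$
E_{\theta_h}[gS_{ij}]=\sum_{l=0}^4\frac{v^{l/2}}{l!}\big\langle\nabla^l\bar S_{ij}(b),\,E_{\theta_h}\nabla^lg\big\rangle .
$$

Here

$$
\bar S_{11}(b)=b_1^2-|b|^2/T,\qquad\bar S_{12}(b)=b_1\{|b|^2+(T+2)(1-\lambda)\},\qquad\bar S_{22}(0)=T(T+2)(1-\lambda)^2,
$$

with $b_1=\mathbf e^\top b$. Substituting, and using $\lambda\to1/2$, we obtain

$$
\operatorname{diag}(v^{-1/2},1)\;E_{\theta_h}[\bar rS]\;\operatorname{diag}(v^{-1/2},1)\to\mathcal H(r_0,x_h).
$$

The limit is negative definite by Lemma 4(b). ∎
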